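\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the second moment of the determinant of random Hermitian matrices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the formula of Beck, Lv, and Potechin for the second moment of the determinant of a random Hermitian matrix. As in their theorem, the entries above the diagonal are i.i.d.\ with real mean and finite fourth moment, and the diagonal entries are i.i.d.\ with finite variance and independent of the others. We treat the mean as a variable whose square is zero, after which the centered cycle expansion of the determinant is orthogonal. The proof needs no classification of multi-graphs and no Eulerian numbers.
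\end{abstract}

\tableofcontents

\section{Introduction}
The moments of the determinant are among the few statistics of a random matrix that can be computed exactly in every dimension without assuming Gaussian entries. For matrices with i.i.d.\ entries, results of this kind range from the fourth moment formula of Nyquist, Rice, and Riordan \cite{NRR} to recent work on the sixth moment \cite{BLV6}. When the entries are tied together by symmetry, even the second moment takes work. Zhurbenko \cite{Zh} found it for centered symmetric matrices. G\"otze and K\"osters \cite{GK} and K\"osters \cite{Ko} used recurrences to find the expected product of two values of the characteristic polynomial for certain Wigner matrices.

Beck, Lv, and Potechin \cite{BLV} proved a formula which contains these second moment results and allows a nonzero real mean as well as dependent real and imaginary parts. Their proof superimposes two permutations, marks the edges that carry the mean, and enumerates the possible connected components. There are seven types with no mark, three with one mark, and three with two marks. Two of these types require the generating function of the Eulerian numbers.

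More recently, Koehler and Leung \cite[Section 6]{KL} expanded the characteristic polynomial of a centered Hermitian matrix, and more generally its $\alpha$-determinant analogue, into orthogonal products of centered cycles. They use this expansion to compute second moments and prove limit theorems, and they too evaluate the cycle weights through Eulerian numbers.

In this work, we show that such an expansion gives the whole theorem of \cite{BLV}, including the terms that come from the mean, in a single computation. We first fix notation and state the results.

\subsection{Symmetric, Wigner, and Hermitian matrices}
We write $[n]=\{1,\dots,n\}$, $I$ for the identity matrix, and $J$ for the all ones matrix. The empty determinant is $1$, and all series in $t$ are formal.

\paragraph{Symmetric matrices}
Let $X$ be a real symmetric $n\times n$ matrix whose entries $X_{ij}$, $i\le j$, are i.i.d. We put $m_1=\E X_{11}$, $\mu_k=\E(X_{11}-m_1)^k$, and $F_2(t)=\sum_{n\ge0}\E[(\det X)^2]\,t^n/n!$.

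\paragraph{Wigner and Hermitian matrices}
By a \emph{random Hermitian matrix} we mean an $n\times n$ Hermitian matrix $Z$ whose entries $Z_{ij}$, $i\le j$, are independent with mean zero, with one distribution on the diagonal and one above it. Neither distribution depends on $n$. We put $\kappa_2=\E Z_{11}^2$ and $\lambda_{k\ell}=\E[Z_{12}^k\overline{Z_{12}}^{\,\ell}]$, and we abbreviate
\[
\lambda=\lambda_{11},\qquad p=\lambda_{20},\qquad q=\lambda_{02},\qquad \theta=\tfrac12(\lambda_{21}+\lambda_{12}).
\]
We call $Z$ a \emph{Wigner matrix} if the real and imaginary parts of $Z_{12}$ are independent. Their $k$th moments are then denoted by $\mu_k$ and $\nu_k$. Nonzero means enter through the next definition.

\begin{definition}
For $a_1,a_2,c_1,c_2\in\mathbb C$, let $M_r=Z+a_rJ+c_rI$. The \emph{characteristic correlation function} and its exponential generating function (EGF) are
\[
h_2(n)=\E[\det M_1\det M_2],\qquad H_2=H_2(t,a_1,a_2,c_1,c_2)=\sum_{n\ge0}h_2(n)\frac{t^n}{n!}.
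\]
\end{definition}

\subsection{Main results}
We give new proofs of the following three results, which are Theorems 9, 10, and 12 of \cite{BLV}.

\begin{theorem}[Symmetric matrices]\label{thm:sym}
If $\E X_{11}^4<\infty$, then
\[
F_2(t)=\left[(1+m_1\mu_3t^2)^2+m_1^2\left(\frac{t}{1-\mu_2^2t^2}+\frac{2\mu_2t^2}{1-\mu_2t}\right)\right]
\frac{\exp\left((\mu_4-3\mu_2^2)\frac{t^2}{2}-\mu_2t\right)}{(1-\mu_2t)^2\sqrt{1-\mu_2^2t^2}}.
\]
\end{theorem}

For the other two statements, we put
\begin{gather*}
Q(x,y)=\frac{2xyt-\lambda(x^2+y^2)t^2}{2(1-\lambda^2t^2)},\qquad
\tau=\tau_{p,q}=\sum_{k\ge1}(q-p)^{k-1}\frac{t^k}{k!},\\
U_1=\theta t^2+\frac{c_2t-c_1\lambda t^2}{1-\lambda^2t^2},\qquad
U_2=\theta t^2+\frac{c_1t-c_2\lambda t^2}{1-\lambda^2t^2}.
\end{gather*}
Thus $1+(q-p)\tau=e^{(q-p)t}$, and $\tau=t$ when $p=q$.

\begin{theorem}[Wigner matrices]\label{thm:wig}
Let $Z$ be a Wigner matrix with $\kappa_2,\mu_4,\nu_4<\infty$, and let $\Delta=1-2\mu_2t+(\mu_2^2-\nu_2^2)t^2$. Then $\lambda=\mu_2+\nu_2$, $\theta=\mu_3$, and
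\begin{align*}
H_2={}&\left[(1+a_1U_1)(1+a_2U_2)+a_1a_2\left(\frac{2t^2(\mu_2-\mu_2^2t+\nu_2^2t)}{\Delta}+\frac{t}{1-\lambda^2t^2}\right)\right]\\
&\times\frac{\exp\left((\kappa_2-2\mu_2)t+(\mu_4+\nu_4-3\mu_2^2-3\nu_2^2)\frac{t^2}{2}+Q(c_1,c_2)\right)}{\Delta\sqrt{1-\lambda^2t^2}}.
\end{align*}
\end{theorem}

Both of these are special cases of the main theorem.

\begin{theorem}[Hermitian matrices]\label{thm:herm}
Let $Z$ be a random Hermitian matrix with $\kappa_2,\lambda_{22}<\infty$. Then
\[
H_2=\bigl[(1+a_1U_1)(1+a_2U_2)+a_1a_2W\bigr]H_2^0,
\]
where
\begin{align*}
W&=\frac{\lambda t^2}{1-\lambda t}+\frac{t}{1-\lambda^2t^2}-t+\frac{\tau}{1-p\tau},\\
H_2^0&=\frac{\exp\left((\kappa_2-\lambda-p)t+(\lambda_{22}-2\lambda^2-pq)\frac{t^2}{2}+Q(c_1,c_2)\right)}{(1-\lambda t)(1-p\tau)\sqrt{1-\lambda^2t^2}}.
\end{align*}
\end{theorem}

\begin{remark}
To obtain the expression printed in \cite{BLV}, multiply out the bracket, split the term $\frac{c_1c_2t}{1-\lambda^2t^2}$ of $Q$ as $c_1c_2t+\frac{c_1c_2\lambda^2t^3}{1-\lambda^2t^2}$, and substitute
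\[
\frac1{1-p\tau}=\frac{q-p}{q-pe^{(q-p)t}},\qquad \frac{\tau}{1-p\tau}=\frac{e^{(q-p)t}-1}{q-pe^{(q-p)t}}.
\]
The form with $\tau$ also covers $p=q$ without a limit. Our moment assumptions say only that the parameters in the formula are finite.
\end{remark}

Our starting points are the linearity of $\det M_r$ in $a_r$, which is also used in \cite{BLV}, and the centered expansion of \cite{KL}. For $a_1=a_2=0$, Propositions \ref{prop:expansion} and \ref{prop:orth} below are that expansion and its orthogonality. Two further observations make the proof short.
\begin{enumerate}
\item By linearity we may impose $a_1^2=a_2^2=0$. A cycle then loses at most one edge to the mean, so it stays connected and orthogonality survives. Apart from corrections for cycles of length one and two, the mean just shifts $c_r$ by $a_r$ and shifts $\lambda,p,q$ by $a_1a_2$. No marked structures have to be counted. (One instance of this shift appears in \cite{BLV}, where marked parallel loops are counted by differentiation.)
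\item The same linearity evaluates the sum over long cycles, by interpolation between two triangular matrices. This takes the place of the Eulerian numbers.
\end{enumerate}
The remaining factor is given by Mehler's formula, which we prove in a few lines. The only results we quote are the product rule and the exponential formula for EGFs.

\subsection{Organization}
Section \ref{sec:prelim} contains the generating function identities we need. We prove Theorem \ref{thm:herm} in Section \ref{sec:herm} and specialize it to Theorems \ref{thm:wig} and \ref{thm:sym} in Section \ref{sec:special}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Analytic combinatorics}
The following two rules \cite[Chapter II]{FS} hold for weights in any commutative $\mathbb Q$-algebra. The \emph{product rule} says that the EGF of $\sum_k\binom nk b_kd_{n-k}$ is the product of the EGFs of $(b_n)$ and $(d_n)$. The \emph{exponential formula} says that
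\begin{equation}\label{eq:exp}
\sum_{n\ge0}\frac{t^n}{n!}\sum_{\Pi}\prod_{S\in\Pi}b_{|S|}=\exp\Bigl(\sum_{k\ge1}b_k\frac{t^k}{k!}\Bigr),
\end{equation}
where $\Pi$ runs over the set partitions of $[n]$.

\subsection{Cycle sums}
\begin{definition}
For an $n\times n$ matrix $M$ and a nonempty $S\subseteq[n]$, let
\[
C_S(M)=\sum_\gamma\prod_{i\in S}M_{i\gamma(i)},
\]
where $\gamma$ runs over the permutations of $S$ that consist of a single cycle.
\end{definition}
Grouping the permutations of $[n]$ by the vertex sets of their cycles gives
\begin{equation}\label{eq:det}
\det M=\sum_\Pi\prod_{S\in\Pi}(-1)^{|S|-1}C_S(M).
\end{equation}
We also note that
\begin{equation}\label{eq:linear}
\det(M+sJ)\text{ has degree at most one in }s,
\end{equation}
because subtracting the first row from the others leaves $s$ in one row only.

\begin{proposition}\label{prop:cycles}
For $p,q\in\mathbb C$, let $T_k=T_k(p,q)$ be the $k\times k$ matrix with entries $p$ above the diagonal, $0$ on it, and $q$ below it. Let $L_{p,q}(s)=\sum_{k\ge1}C_{[k]}(T_k+sJ)\,t^k/k!$. Then, in $\mathbb C[s][[t]]$,
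\[
\exp L_{p,q}(s)=\frac{e^{-pt}}{1-(p+s)\tau_{p,q}}.
\]
\end{proposition}
\begin{proof}
Every $k\times k$ principal submatrix of $T_n$ equals $T_k$, so \eqref{eq:exp} and \eqref{eq:det} give
\[
\exp(-L_{p,q}(s))=\sum_{n\ge0}\det(-T_n-sJ)\frac{t^n}{n!}.
\]
By \eqref{eq:linear}, this series has degree at most one in $s$. At $s=-p$ and $s=-q$ the matrices are triangular, and the series equals $e^{pt}$ and $e^{qt}$ respectively. The series $e^{pt}(1-(p+s)\tau_{p,q})$ has the same properties, so the two agree when $p\ne q$. Their coefficients are polynomials in $p$ and $q$, so they also agree when $p=q$.
\end{proof}

\subsection{Hermite polynomials}
We define the Hermite polynomials $P_n$ with variance $\lambda$ by
\begin{equation}\label{eq:hermite}
\sum_{n\ge0}P_n(x)\frac{t^n}{n!}=\exp\Bigl(xt-\lambda\frac{t^2}{2}\Bigr).
\end{equation}

\begin{proposition}[Mehler's formula]\label{prop:mehler}
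In $\mathbb C[x,y][[t]]$,
\[
K(x,y):=\sum_{n\ge0}P_n(x)P_n(y)\frac{t^n}{n!}=\frac{\exp Q(x,y)}{\sqrt{1-\lambda^2t^2}}.
\]
\end{proposition}
\begin{proof}
Differentiating \eqref{eq:hermite} gives $P_n'=nP_{n-1}$ and $P_{n+1}=xP_n-\lambda P_n'$. Hence
\[
\partial_xK=t(yK-\lambda\,\partial_yK),\qquad \partial_yK=t(xK-\lambda\,\partial_xK).
\]
Solving these two linear equations gives $\partial_xK=K\partial_xQ$ and $\partial_yK=K\partial_yQ$, so $K=K(0,0)e^{Q}$. Since $P_{2m+1}(0)=0$ and $P_{2m}(0)=(-\lambda/2)^m(2m)!/m!$, we have
\[
K(0,0)=\sum_{m\ge0}\binom{2m}{m}\Bigl(\frac{\lambda t}{2}\Bigr)^{2m}=\frac{1}{\sqrt{1-\lambda^2t^2}}.\qedhere
\]
\end{proof}

\begin{remark}
Both propositions are classical. The first counts permutations by excedances and fixed points, and the interpolation is the textbook way to evaluate $\det T_n$. See \cite{Si} for the use of such determinants in signed excedance counts. Foata \cite{Fo} proved the second by superimposing two involutions. The components in his proof include the necklaces, chains, and dumbbells of \cite{BLV}, which is why we do not meet them below.
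\end{remark}

\section{Hermitian matrices}\label{sec:herm}
In this section, we prove Theorem \ref{thm:herm}. Every expectation below is finite, since the polynomials involved have degree at most two in each $Z_{ii}$ and total degree at most four in each pair $Z_{ij},Z_{ji}$.

\subsection{Handling a nonzero mean}\label{sec:mean}
Regard $a_1$ and $a_2$ as indeterminates. By \eqref{eq:linear}, both sides of Theorem \ref{thm:herm} have degree at most one in each of them. It is therefore enough to prove the theorem over the ring
\[
R=\mathbb C[a_1,a_2]/(a_1^2,a_2^2),
\]
and we work over $R$ throughout this section. Expectations are taken coordinatewise in the basis $1,a_1,a_2,a_1a_2$, so they are $R$-linear and multiply over independent factors. We put
\[
x_r=c_r+a_r,\qquad \varepsilon=a_1a_2.
\]
Write the factor $(-1)^{|S|-1}C_S(M_r)$ of \eqref{eq:det} as its expectation plus a centered part $\eta_r(S)$. There are three cases.

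\paragraph{Fixed points} If $S=\{i\}$, the expectation is $x_r$ and $\eta_r(S)=Z_{ii}$.

\paragraph{Transpositions} If $S=\{i,j\}$ with $i<j$, the factor is $-(Z_{ij}+a_r)(\overline{Z_{ij}}+a_r)$. Its expectation is $-\lambda$, and
\[
\eta_r(S)=-(|Z_{ij}|^2-\lambda)-a_r(Z_{ij}+\overline{Z_{ij}}).
\]

\paragraph{Long cycles} If $|S|\ge3$, then since $a_r^2=0$, each cycle $\gamma$ on $S$ contributes, up to sign,
\begin{equation}\label{eq:long}
\prod_{i\in S}(Z_{i\gamma(i)}+a_r)=\prod_{i\in S}Z_{i\gamma(i)}+a_r\sum_{j\in S}\ \prod_{i\in S\setminus\{j\}}Z_{i\gamma(i)}.
\end{equation}
The entries along $\gamma$ are independent with mean zero. Hence the expectation is $0$ and $\eta_r(S)$ is the whole factor.

\subsection{First moment}
\begin{definition}
A \emph{family} is a set $\F$, possibly empty, of pairwise disjoint nonempty subsets of $[n]$. We write $\|\F\|=\sum_{S\in\F}|S|$ and $\eta_r(\F)=\prod_{S\in\F}\eta_r(S)$.
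\end{definition}

\begin{proposition}\label{prop:expansion}
Over $R$, we have $\det M_r=\sum_{\F}\eta_r(\F)\,P_{n-\|\F\|}(x_r)$.
\end{proposition}
\begin{proof}
In \eqref{eq:det}, choose either the expectation or the centered part for each block. The blocks where the centered part is chosen form a family $\F$. The other blocks form an arbitrary partition of the remaining $n-\|\F\|$ indices, with weight $x_r$ for a singleton, $-\lambda$ for a pair, and $0$ for a larger block. By \eqref{eq:exp} and \eqref{eq:hermite}, these partitions have total weight $P_{n-\|\F\|}(x_r)$.
\end{proof}

Disjoint blocks involve independent entries, so only the empty family contributes to the expectation. Thus $\E\det M_r=P_n(c_r+a_r)$ over $R$, and the first moment has EGF $(1+a_rt)e^{c_rt-\lambda t^2/2}$.

\subsection{Second moment}
Let $v_k=\E[\eta_1([k])\,\eta_2([k])]$ and $V=\sum_{k\ge1}v_kt^k/k!$.

\subsubsection{Orthogonality}
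\begin{proposition}\label{prop:orth}
Over $R$, the expectation $\E[\eta_1(\F)\,\eta_2(\F')]$ is $0$ if $\F\ne\F'$ and is $\prod_{S\in\F}v_{|S|}$ if $\F=\F'$.
\end{proposition}
\begin{proof}
Index the independent entries $Z_e=Z_{ij}$, $i\le j$, by the undirected edges $e=\{i,j\}$, with loops allowed. We view a set $G$ of edges as a graph on the vertices that it covers. A \emph{centered product on $G$} is a product $\prod_{e\in G}f_e(Z_e)$ in which every factor has mean zero. If we multiply centered products on two different graphs, the result has expectation zero, because an edge lying in just one of the graphs supplies an independent factor of mean zero.

By Section \ref{sec:mean}, $\eta_r(S)$ is an $R$-linear combination of centered products on \emph{connected graphs with vertex set exactly $S$}. Indeed, each graph is a loop, a single edge, or, by \eqref{eq:long}, a cycle through $S$ with at most one edge removed. Hence $\eta_r(\F)$ is a combination of centered products on graphs whose components have precisely the members of $\F$ as their vertex sets. Different families therefore give different graphs, which proves the first claim.

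For the second, the principal submatrices of $Z$ on the sets $S\in\F$ are independent. With its indices in increasing order, the submatrix on $S$ has the same distribution as the one on $\{1,\dots,|S|\}$.
\end{proof}

Propositions \ref{prop:expansion} and \ref{prop:orth} give
\[
h_2(n)=\sum_{\F}\Bigl(\prod_{S\in\F}v_{|S|}\Bigr)P_{n-\|\F\|}(x_1)\,P_{n-\|\F\|}(x_2).
\]
A family is a subset of $[n]$ together with a partition of that subset. By the product rule and \eqref{eq:exp},
\begin{equation}\label{eq:factor}
H_2=e^{V}K(x_1,x_2).
\end{equation}

\subsubsection{Covariances}
\begin{proposition}\label{prop:cov}
Over $R$,
\[
V=L_{p,q}(\varepsilon)+L_{\lambda,\lambda}(\varepsilon)+(\kappa_2-2\varepsilon)t+\bigl(\lambda_{22}-2\lambda^2-pq+2\theta(a_1+a_2)\bigr)\frac{t^2}{2}.
\]
\end{proposition}
\begin{proof}
The coefficient of $t^k/k!$ in $L_{p,q}(\varepsilon)+L_{\lambda,\lambda}(\varepsilon)$ is
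\[
w_k=C_{[k]}\bigl(T_k(p,q)+\varepsilon J\bigr)+C_{[k]}\bigl(T_k(\lambda,\lambda)+\varepsilon J\bigr).
\]
We first show that $v_k=w_k$ for $k\ge3$. The two signs cancel, so
\[
v_k=\sum_{\gamma,\delta}\E\prod_{i=1}^k(Z_{i\gamma(i)}+a_1)(Z_{i\delta(i)}+a_2),
\]
where $\gamma$ and $\delta$ run over the $k$-cycles on $[k]$. Any $k-1$ undirected edges of a $k$-cycle determine the last one. So if $\delta\notin\{\gamma,\gamma^{-1}\}$, at least two undirected edges of $\gamma$ are missing from $\delta$. Each gives an independent factor with mean $a_1$, and the term vanishes because $a_1^2=0$. For $i\ne j$, we have
\[
\E[(Z_{ij}+a_1)(Z_{ij}+a_2)]=T_k(p,q)_{ij}+\varepsilon,\qquad
\E[(Z_{ij}+a_1)(Z_{ji}+a_2)]=\lambda+\varepsilon.
\]
Since $\gamma\ne\gamma^{-1}$, the terms with $\delta=\gamma$ and those with $\delta=\gamma^{-1}$ give the two summands of $w_k$.

For $k=1$ and $k=2$, the formulas of Section \ref{sec:mean} and the definition of $w_k$ give
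\begin{align*}
v_1&=\kappa_2, & v_2&=\lambda_{22}-\lambda^2+2\theta(a_1+a_2)+(2\lambda+p+q)\varepsilon,\\
w_1&=2\varepsilon, & w_2&=(p+\varepsilon)(q+\varepsilon)+(\lambda+\varepsilon)^2=pq+\lambda^2+(2\lambda+p+q)\varepsilon.
\end{align*}
The differences $v_1-w_1$ and $v_2-w_2$ are the stated corrections.
\end{proof}

\subsubsection{Full generating function}
\begin{proof}[Proof of Theorem \ref{thm:herm}]
Substituting Propositions \ref{prop:cov}, \ref{prop:cycles}, and \ref{prop:mehler} into \eqref{eq:factor}, and using $\tau_{\lambda,\lambda}=t$, we obtain
\[
H_2=\frac{\exp\left((\kappa_2-\lambda-p-2\varepsilon)t+(\lambda_{22}-2\lambda^2-pq)\frac{t^2}{2}+\theta(a_1+a_2)t^2+Q(x_1,x_2)\right)}{\bigl(1-(\lambda+\varepsilon)t\bigr)\bigl(1-(p+\varepsilon)\tau\bigr)\sqrt{1-\lambda^2t^2}}.
\]
It remains to expand this in $a_1$ and $a_2$. By the definition of $Q$,
\[
\theta(a_1+a_2)t^2+Q(x_1,x_2)=Q(c_1,c_2)+a_1U_1+a_2U_2+\frac{\varepsilon t}{1-\lambda^2t^2}.
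\]
We have $e^u=1+u$ whenever $u^2=0$, and $(A-\varepsilon B)^{-1}=A^{-1}(1+\varepsilon B/A)$ whenever $A$ is invertible. Therefore
\[
H_2=H_2^0\,(1+a_1U_1)(1+a_2U_2)\left[1+\varepsilon\left(\frac{t}{1-\lambda^2t^2}-2t+\frac{t}{1-\lambda t}+\frac{\tau}{1-p\tau}\right)\right].
\]
Since $\frac{t}{1-\lambda t}-t=\frac{\lambda t^2}{1-\lambda t}$, the last factor is $1+\varepsilon W$. As $a_1\varepsilon=a_2\varepsilon=0$, this is the stated identity over $R$. By Section \ref{sec:mean}, the stated identity then holds for all $a_1,a_2\in\mathbb C$.
\end{proof}

\section{Wigner and symmetric matrices}\label{sec:special}
\begin{proof}[Proof of Theorem \ref{thm:wig}]
Independence of the real and imaginary parts gives
\[
\lambda=\mu_2+\nu_2,\qquad p=q=\mu_2-\nu_2,\qquad \theta=\mu_3,\qquad \lambda_{22}=\mu_4+2\mu_2\nu_2+\nu_4.
\]
Hence $\tau=t$, $\lambda+p=2\mu_2$, $(1-\lambda t)(1-pt)=\Delta$, and $\lambda_{22}-2\lambda^2-pq=\mu_4+\nu_4-3\mu_2^2-3\nu_2^2$. Moreover,
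\[
W-\frac{t}{1-\lambda^2t^2}=\frac{\lambda t^2}{1-\lambda t}+\frac{pt^2}{1-pt}=\frac{2t^2(\mu_2-\mu_2^2t+\nu_2^2t)}{\Delta}.
\]
Substituting these values into Theorem \ref{thm:herm} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Apply Theorem \ref{thm:wig} to $Z=X-m_1J$ with $a_1=a_2=m_1$ and $c_1=c_2=0$. Here $\nu_2=\nu_4=0$ and $\kappa_2=\mu_2$, so $\Delta=(1-\mu_2t)^2$, $U_1=U_2=\mu_3t^2$, and $Q(c_1,c_2)=0$.
\end{proof}

\end{document}
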